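# Below the factor of two for the generalized assignment problem: separated instances and schedules of minimum mean completion time

Claude

*Autonomous unpublished manuscript*

In the generalized assignment problem, job $j$ takes time $p_{ij}$ and costs $c_{ij}$ if it runs on machine $i$. Shmoys and Tardos showed that whenever a schedule of cost $C$ and makespan $T$ exists, one of cost at most $C$ and makespan at most $2T$ can be found in polynomial time. We reduce the factor 2 by a constant, at no extra cost, for *separated* instances. Fix $\tau\in[\frac12,1]$ and $\gamma>0$, and suppose that each job takes either more than $\tau T$ on every machine on which it fits, or at most $(\tau-\gamma)T$ on every such machine. The times and costs are otherwise arbitrary. We give a deterministic polynomial-time algorithm that achieves cost at most $C$ and makespan $(2-\Omega(\gamma^3))T$, although the configuration linear program has integrality gap 2 on such instances. The result covers identical machines with arbitrary costs, provided that only a bounded number of distinct job lengths exceed $T/2$.

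We also consider minimizing the makespan among the schedules of minimum mean job completion time. Here, with no assumption on the processing times, we improve the factor 2 of Shmoys and Tardos to $\frac32$, which is best possible unless P = NP.

*Key words:* Approximation algorithms, generalized assignment problem, unrelated parallel machines, ascending prices.

## 1. Introduction

There are $n$ jobs and $m$ unrelated parallel machines. Job $j$ requires $p_{ij}$ time units on machine $i$, and assigning it there costs $c_{ij}$. The *load* of a machine is the total time of its jobs, and the *makespan* is the largest load. Given $C$ and $T$, we ask for a schedule of cost at most $C$ and makespan at most $T$. A pair $(i,j)$ is *usable* if $p_{ij}\leqslant T$.

Shmoys and Tardos [19] give a polynomial-time algorithm that either shows that there is no such schedule, or finds one of cost at most $C$ and makespan at most $2T$. They also obtain this guarantee with the mean job completion time in place of the cost, and they derive a 2-approximation algorithm for a weighted sum of cost and makespan. Whether the factor 2 is necessary was long open, even without costs [14]. Azar, Panigrahi and Vardi [2] have recently shown that no smaller constant is attainable in polynomial time, assuming the Almost-Exponential Time Hypothesis. It remains to understand which instances force the factor 2, and whether the others can be scheduled better without exceeding the budget.

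Without costs, several special cases are known to be easier. In the *restricted assignment* problem, $p_{ij}\in\{p_j,\infty\}$. For this problem, Svensson [20] shows that the configuration linear program has integrality gap below 2, and Jansen and Rohwedder [11] give an $(\frac{11}{6}+\varepsilon)$-approximation algorithm that runs in quasi-polynomial time. Polynomial-time ratios below 2 are known if each job has at most two machines [8], or if there are only two job lengths [6, 1, 3].

Much less is known with costs. Schwartz and Yeheskel [18] go below 2 for two machines per job, but they let the cost grow. Li [15] gives approximation schemes for identical machines with costs of the form $a_iw_j+b_j$. For the max–min counterpart of restricted assignment with arbitrary costs, Rohwedder, Rouhani and Wennmann [17] obtain a logarithmic ratio, and they point out that the known constant-factor techniques do not appear to handle costs. We know of no earlier constant improvement of the guarantee of [19] for arbitrary costs, even for identical machines and two job lengths.

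Our main result concerns the following class. An instance is *$\gamma$-separated at $T$* if there are thresholds $\tau_i\in[\frac12,1]$, $i=1,\dots,m$, such that each job $j$ is of one of two kinds:

- *long:* $p_{ij}>\tau_iT$ for every usable pair $(i,j)$;
- *short:* $p_{ij}\leqslant(\tau_i-\gamma)T$ for every usable pair $(i,j)$.

For these instances we obtain cost at most $C$ and makespan $(2-\Omega(\gamma^3))T$ in polynomial time. A short job may be negligible on one machine and fill half of another, and as far as we know the result is new even when all costs are zero.

It matters that each job is of the same kind on all machines. The hard instances of [2] have only two finite processing times, so for a suitable threshold each of their usable *pairs* is long or short. The gap $\gamma$, on the other hand, may be only a limitation of our proof. In particular, we do not settle the case of identical machines with arbitrary lengths and costs.

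Our algorithm does not round a fixed linear relaxation. It builds a fractional schedule by raising prices, in the tradition of [13, 12, 4]; see [9] for an earlier combinatorial 2-approximation algorithm for the makespan. Two devices let it go below 2. First, before a machine makes room for long jobs, we simulate the effect on the short jobs and discard the simulation if the room is too expensive. The prices reached in the discarded simulations supply the lower bound. Second, a machine gives up short work only at a low price, and takes it back only at a higher one. The difference pays for the machines that made room in vain.

In Section 3 we turn to schedules of minimum mean job completion time. Choosing one of small makespan has been studied for identical machines since the work of Coffman and Sethi [7]; see also [16]. For unrelated machines, Theorem 3.1 of [19] gives the factor 2. We show that the right factor is $\frac32$. Section 4 treats the weighted sum of cost and makespan, for machine-independent lengths with a bounded number of values.

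## 2. The main result

A $\gamma$-separated instance remains separated when $\gamma$ is decreased, so we assume that $1/\gamma$ is an integer and is at least 4.

**Theorem 2.1.** *Let $\delta=\gamma^3/38400$. There is a deterministic algorithm that, given $C$, $T$ and an instance that is $\gamma$-separated at $T$, either correctly reports that no schedule has cost at most $C$ and makespan at most $T$, or finds a schedule of cost at most $C$ and makespan at most $(2-\delta)T$. Its running time is polynomial in the input size and $1/\gamma$.*

We scale so that $T=1$, and discard the pairs that are not usable. The two kinds of jobs are easy to identify. Declare short each job with some $p_{ij}\leqslant\frac12$, and then repeatedly declare short each job $j$ with $p_{ij}\leqslant p_{ij'}+\gamma$ for some machine $i$ and short job $j'$. All of these declarations are forced. The remaining jobs can be taken to be long, with each $\tau_i$ as small as possible.

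By shifting the costs of each job and scaling, we may assume that the costs and $C$ are nonnegative integers. We add a dummy machine 0, which has no load bound and accepts any job at cost $C+1$. Its prices are always 0. Loads, and sums indexed by $i$, refer to machines $1,\dots,m$.

Set
$$\rho=\frac{\gamma}{24},\qquad \alpha=\frac{\gamma\rho}{8},\qquad \beta=\frac{\gamma}{10}.$$
The numbers $1$, $\rho$ and $\alpha$ are multiples of $\delta$. For machine $i$, let
$$\theta=\tau_i-\gamma,\qquad \kappa_r=\theta+r\gamma/4\quad(r=1,2,3).$$
These depend on $i$, but the machine will always be clear from the context. We have $\frac14\leqslant\theta<\kappa_1<\kappa_2<\kappa_3<1$, and
$$\beta\theta\alpha\geqslant5\delta. \tag{1}$$

The following lemma says which fractional schedules are good enough. It uses the rounding of [19], together with a bound on the number of long jobs per machine, as in [8].

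**Lemma 2.2.** *Consider a fractional schedule in which machine $i$ has short jobs of total time $L_i$, and fractions of long jobs that sum to $y_i\leqslant1$. In polynomial time, we can round it to a schedule of no greater cost in which the load of machine $i$ is at most $\theta+L_i$ if $y_i=0$, and at most $1+L_i+\theta y_i$ otherwise.*

**Proof.** On each machine, sort the fractions by nonincreasing processing time and cut them into consecutive slots. Each slot has total fraction 1, except possibly the last. This gives a fractional matching of jobs to slots, so there is an integral matching of no greater cost.

The long jobs on machine $i$ all lie in its first slot. The job matched to that slot takes time at most 1, and at most $\theta$ if $y_i=0$. A job matched to a later slot is short, and is no longer than any job of the preceding slot. Its time is thus at most the average of $\min\{p_{ij},\theta\}$ over the preceding slot. These averages sum to at most $L_i+\theta y_i$. □

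Each machine $i$ will have an *allowance* $a_i\in[-\alpha,1]$, which is a multiple of $\delta$. Write $a_i^+=\max\{a_i,0\}$. We aim for a fractional schedule with
$$y_i\leqslant a_i^+,\qquad L_i\leqslant1-\delta-\theta a_i,\qquad i=1,\dots,m. \tag{2}$$
Lemma 2.2 then gives load at most $2-\delta$ if $y_i>0$, and at most $(1-\gamma)+(1+\alpha)\leqslant2-\delta$ if $y_i=0$.

**Prices for short jobs.** Let
$$\Lambda=1+\lceil\log_{1+\gamma/4}(4m(C+1))\rceil,\qquad Q=m\Lambda/\rho,\qquad \varepsilon=\frac{\delta}{mn(Q+4)},$$
and let $g(s)=(1+\varepsilon)^s-1$. Cut each short job into $1/\delta$ equal pieces, and give the pieces distinct numbers from $\{0,\dots,P-1\}$, where $P=n/\delta$.

Machine $i$ has an integer *counter* $k_i\geqslant0$, and it charges piece $r$ the rate $g(\lfloor(k_i+r)/P\rfloor)$. A piece of job $j$ goes to a machine that minimizes $c_{ij}$ plus $p_{ij}$ times its rate, with ties broken in favor of the lowest index. Thus the vector $k$ determines a fractional schedule $x(k)$ of the short jobs. We denote its cost by $c(x(k))$ and its loads by $L_i(k)$.

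The *price* of machine $i$ is $\lambda_i=g(\lfloor k_i/P\rfloor)$. All of its rates lie between $\lambda_i$ and $\lambda_i+\varepsilon(1+\lambda_i)$, and increasing $k_i$ by 1 changes the rate of at most one piece. Since no load exceeds $n$, we have the following two properties.

(P1) Increasing $k_i$ by 1 decreases $L_i(k)$ by at most $\delta$, and decreases no other load.

(P2) For each fractional schedule $x'$ of the short jobs, with loads $L_i'$,
$$c(x(k))+\sum_i\lambda_iL_i(k)\leqslant c(x')+\sum_i\lambda_iL'_i+n\varepsilon\sum_i(1+\lambda_i).$$

**Prices for long jobs.** Machine $i$ charges each long job a *fee* $h_i\geqslant0$. A pair $(i,j)$ is *tight* if $i$ minimizes $c_{ij}+h_i$ among the machines for job $j$, including machine 0. We maintain a *partial assignment* $z$ of the long jobs. Its entries are multiples of $\delta$, they are positive only on tight pairs, and they sum to at most 1 for each job. Let $y_i=\sum_jz_{ij}$.

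A job is *unfinished* if its entries sum to less than 1. An *alternating path* starts at an unfinished job, goes from jobs to machines along tight pairs, and goes from machines to jobs along pairs with $z_{ij}>0$.

Each machine also has a *fee limit* $H_i$, which determines when we next try to increase its allowance.

The following procedure restores the second inequality of (2).

**Balance.** While some machine $i$ has $L_i(k)>1-\delta-\theta a_i$, apply one of these rules to it.

(a) If $a_i=-\alpha$, or if $a_i\geqslant\rho$ and $\kappa_1\lambda_i<h_i$, increase $k_i$ by 1.

(b) Otherwise, decrease $a_i$ by $\delta$.

To *test* machine $i$, make a copy of $(k,a)$, set $a_i:=\min\{1,a_i^++\rho\}$ in the copy, and run Balance on the copy. The test is stopped, and *fails*, as soon as $\kappa_2\lambda_i\geqslant h_i$; this may be true at the start. If Balance ends without this happening, the test *succeeds*. Since $\kappa_1<\kappa_2$, rule (b) is never applied to the machine under test.

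**The algorithm.**

*Step 1.* Set $z:=0$, and set $k_i:=0$, $h_i:=0$, $a_i:=-\alpha$ and $H_i:=1/(4m)$ for each $i$. Run Balance.

*Step 2.* While some alternating path ends at machine 0 or at a machine with $y_i<a_i^+$, augment $z$ by $\delta$ along it. If no long job is unfinished, go to Step 5.

*Step 3.* Let $U$ be the set of machines reachable by alternating paths. If some $i\in U$ has $a_i<1$ and $h_i\geqslant H_i$, go to Step 4. Otherwise, increase the fees of all machines in $U$ at the same speed, until either a reachable job gets a tight pair outside $U$, or $h_i=H_i$ for some $i\in U$ with $a_i<1$. Go to Step 2.

*Step 4.* Test this machine $i$.

- If the test fails, discard the copy and set $H_i:=\kappa_3h_i/\kappa_2$.
- If it succeeds, replace $z$ by the partial assignment of Lemma 2.3 below, and replace $(k,a)$ by the copy. Then decrease entries of $z$ on each machine $i'$ with $y_{i'}>a_{i'}^+$ until $y_{i'}=a_{i'}^+$.

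Go to Step 2.

*Step 5.* Round $(x(k),z)$ by Lemma 2.2. Output the resulting schedule if its cost is at most $C$. Otherwise, report that no schedule exists.

In Step 3, machine 0 is not in $U$, and every $i\in U$ has $y_i=a_i^+$. All tight pairs of reachable jobs lead into $U$, and no other job has a positive entry on $U$. Hence increasing the fees keeps $z$ on tight pairs.

The unfinished fraction that leads to a test may be much smaller than $\rho$. The next lemma nevertheless lets us fill almost all of the new allowance at once, while taking only a small proportion from any other machine. Let $\lfloor\cdot\rfloor_\delta$ denote rounding down to a multiple of $\delta$.

**Lemma 2.3.** *In Step 4 we can find, in polynomial time, a partial assignment with the following machine totals: $\lfloor(1-\rho)y_i+\rho\rfloor_\delta$ on machine $i$; $\lfloor(1-\rho)y_{i'}\rfloor_\delta$ on each other machine $i'\in U$ with $y_{i'}<1$; and the current total on every remaining machine.*

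**Proof.** Let $z^U$ be the part of $z$ on $U$; it contains all positive entries of the reachable jobs. Since $y_i<1$, a small augmentation along an alternating path to $i$ turns $z^U$ into a fractional matching on tight pairs that is positive at $i$. The totals of the other machines do not change.

Write this fractional matching as a convex combination of matchings. Each of them covers every machine of $U$ with total 1, and one of them, $M$, covers $i$. On each machine of $U$, the vector $(1-\rho)z^U+\rho M$ has at least the required total, so we can decrease it to obtain exactly these totals. They are multiples of $\delta$, so by the integrality of flows a maximum flow computation attains them with entries that are multiples of $\delta$. □

**Lemma 2.4.** *At most $Q$ tests succeed, and the algorithm runs in time polynomial in the input size and $1/\gamma$.*

**Proof.** Because of machine 0, no fee exceeds $C+1$. At each test of machine $i$ we therefore have $1/(4m)\leqslant H_i\leqslant h_i\leqslant C+1$. A failure multiplies $H_i$ by at least $\kappa_3/\kappa_2\geqslant1+\gamma/4$, so each machine has at most $\Lambda$ failures.

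At most $1/\rho$ tests of machine $i$ can succeed without an intervening decrease of $a_i$. The first decrease after a success starts from $a_i\geqslant\rho$, so it happens when $\kappa_1\lambda_i\geqslant h_i$. The next success requires $\kappa_2\lambda_i<h_i$. Between these two successes, $h_i$ has thus grown by a factor of at least $\kappa_2/\kappa_1\geqslant1+\gamma/4$. Hence each machine has at most $\Lambda/\rho$ successes.

There are at most $n/\delta$ augmentations between successes. Each increase of the fees enlarges $U$, or is followed by an augmentation or a test.

Rule (a) is applied to machine $i$ only if it holds a piece of positive length. In that case $\lambda_i\leqslant(C+1)/p_{\min}$, where $p_{\min}$ is the least positive processing time. Thus the counters are polynomially bounded, and so is the length of each run of Balance.

Finally, the fees and fee limits have a common denominator that changes only at a failure, when it is multiplied by the denominator of $\kappa_3/\kappa_2$. All numbers therefore have polynomial size. □

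From now on, the variables refer to the current solution, and not to a discarded copy, unless we say otherwise. The operations of a successful test count as operations on the current solution. Counters, fees and fee limits never decrease.

**Lemma 2.5.** *Whenever Step 2 begins or ends, (2) holds, and each machine $i$ satisfies the following.*

(i) *If $k_i>0$, then $L_i(k)\geqslant1-2\delta-\theta a_i$. This also holds for the copy throughout every test.*

(ii) *If $a_i>-\alpha$, then $\kappa_1\lambda_i\leqslant h_i+\varepsilon(1+\lambda_i)$.*

(iii) $y_i\geqslant(1-\rho)a_i^+-\delta$.

(iv) *Either $y_i=1$, or $h_i\leqslant\max\{H_i,\kappa_1\lambda_i\}$.*

**Proof.** The inequalities (2) are enforced by the algorithm.

(i) A rule is applied to machine $i$ only when $L_i(k)>1-\delta-\theta a_i$, so by (P1) the inequality holds immediately afterwards. It is preserved when $a_i$ or another counter increases.

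(ii) The allowance rises above $-\alpha$ only in a successful test of machine $i$, at the end of which $\kappa_1\lambda_i<h_i$. While $a_i>-\alpha$, rule (a) is applied only when $\kappa_1\lambda_i<h_i$, and it increases $\lambda_i$ by at most $\varepsilon(1+\lambda_i)$.

(iii) Lemma 2.3 changes only totals that satisfy $y_i=a_i^+$. For the tested machine, note that $(1-\rho)a_i^++\rho\geqslant(1-\rho)(a_i^++\rho)$. The other changes are an increase of $y_i$, a decrease of $a_i$, and a decrease of $y_i$ to $a_i^+$. Each of them preserves the inequality.

(iv) A fee is increased beyond $H_i$ only when $y_i=a_i=1$. Lemma 2.3 preserves totals equal to 1. Thus $y_i$ drops below 1 only because rule (b) has just been applied with $a_i=1$, and then $\kappa_1\lambda_i\geqslant h_i$. □

Suppose now that there is a schedule of cost at most $C$ and makespan at most 1, and fix one. Let $L_i^*$ be the time that machine $i$ spends on short jobs in this schedule, and let $y_i^*$ be its number of long jobs. Since long jobs take more than $\frac12$, we have $y_i^*\in\{0,1\}$. Always $L_i^*\leqslant1$, and $L_i^*\leqslant1-\theta-\gamma$ if $y_i^*=1$.

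Let $k,\lambda,L,a,h,H,y,z$ denote the values at Step 5. Let $\bar k$ be the componentwise maximum of $k$ and of the counter vectors at which the failed tests of machines with $y_i^*=1$ were stopped. Let $\bar\lambda$ and $\bar L$ be the prices and loads determined by $\bar k$. Put
$$e_i=\varepsilon(1+\bar\lambda_i),\qquad E=n\sum_ie_i.$$

Let $q\leqslant Q$ be the number of successful tests. A superscript $s=0,\dots,q$ denotes the value after the $s$th success, where $s=0$ refers to the end of Step 1. Define
$$S_i=\lambda_i(L_i-L_i^*)+(\bar\lambda_i-\lambda_i)(\bar L_i-L_i^*)+h_i(y_i-y_i^*),$$
$$B_i=\sum_{s=1}^q(\lambda_i^s-\lambda_i^{s-1})(L_i-L_i^{s-1}).$$
The first quantity values the extra work that machine $i$ does in comparison with the fixed schedule. It can be negative. The second is positive if the machine ends with more short work than it had while its price was rising.

**Lemma 2.6.** *The cost of $(x(k),z)$ is at most $C+2E-\sum_iS_i$. Furthermore, $\sum_iB_i\leqslant(Q+1)E$.*

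**Proof.** Let $C_{\rm short}$ and $C_{\rm long}$ be the costs of the two kinds of jobs in the fixed schedule. Two applications of (P2) give
$$c(x(k))+\sum_i\lambda_iL_i\leqslant c(x(\bar k))+\sum_i\lambda_i\bar L_i+E,$$
$$c(x(\bar k))+\sum_i\bar\lambda_i\bar L_i\leqslant C_{\rm short}+\sum_i\bar\lambda_iL_i^*+E.$$
Since $z$ assigns every long job completely and uses only tight pairs,
$$c(z)+\sum_ih_iy_i\leqslant C_{\rm long}+\sum_ih_iy_i^*.$$
The sum of these three inequalities gives the first claim.

For the second, apply (P2) to $k^s$ with $x'=x(k^{s-1})$ for $s=1,\dots,q$, and to $k^0$ with $x'=x(k^q)$. The costs cancel in the sum, which leaves
$$\sum_i\Big(\lambda_i^0(L_i^0-L_i^q)+\sum_{s=1}^q\lambda_i^s(L_i^s-L_i^{s-1})\Big)\leqslant(q+1)E.$$
Summation by parts shows that the $i$th term is $B_i$. □

The failed tests were run at different times and with different allowances. The next lemma relates them to the final solution.

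**Lemma 2.7.** *If $\bar\lambda_i>\lambda_i$, then at least one of the following holds:*

(A) $\bar L_i\geqslant1-2\delta+\theta\alpha$;

(B) *$a_i\geqslant\rho$, $\bar L_i\geqslant1-2\delta-\theta a_i$ and $\kappa_1\bar\lambda_i\leqslant h_i+e_i$;*

(C) *$y_i^*=1$ and $\bar L_i\geqslant1-2\delta-\theta(a_i^++2\rho)$.*

**Proof.** Since $\bar k_i>k_i$, one of the failed tests that define $\bar k$ applied rule (a) to bring the counter of machine $i$ up to $\bar k_i$. Let $a'$, $h'$ and $\lambda'$ be the allowance, fee and price of machine $i$ in that test, just before this application. Just after it, all counters of the copy are at most $\bar k$, with equality at $i$. By Lemma 2.5(i) and (P1),
$$\bar L_i\geqslant1-2\delta-\theta a'.$$
If $a'=-\alpha$, this is (A). Otherwise, $a'\geqslant\rho$ and $\kappa_1\lambda'<h'$. Since $\bar\lambda_i$ is either $\lambda'$ or the next value of $g$, we get $\kappa_1\bar\lambda_i\leqslant h_i+e_i$.

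Let $a''$ be the allowance of machine $i$ in the current solution when that test was run. We claim that if $a''\geqslant\rho$, then $a_i\geqslant a''$. If not, rule (b) later decreased the allowance from $a''$. At that moment, $\kappa_1$ times the price was at least the fee, and hence at least $h'>\kappa_1\lambda'$. Prices are values of $g$, so this gives $\lambda_i\geqslant\bar\lambda_i$, a contradiction.

If $i$ was not the machine under test, then $a''\geqslant a'\geqslant\rho$, and the claim gives (B). If it was, then $y_i^*=1$ and $a'\leqslant\max\{a'',0\}+\rho$. By the claim, $a'\leqslant a_i^++2\rho$, which gives (C). □

**Lemma 2.8.** *For each machine $i$,*
$$S_i+\beta B_i\geqslant\delta\bar\lambda_i-e_i-\frac1{4m}.$$

**Proof.** We omit the subscript $i$. Let $D$ be the sum of $\lambda^s-\lambda^{s-1}$ over those $s$ with $a^{s-1}\geqslant\rho$. If $\lambda>0$, then (2) and Lemma 2.5(i) give
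$$L-L^{s-1}\geqslant\theta(a^{s-1}+\alpha)-\theta(a+\alpha)-\delta.$$
Since $a^{s-1}+\alpha\geqslant0$, it follows that
$$B\geqslant\theta\rho D-(\theta(a+\alpha)+\delta)\lambda. \tag{3}$$
This is trivial if $\lambda=0$. In particular, $B\geqslant-\lambda$, because $\theta\leqslant1-\gamma$.

*Case 1: $y^*=1$.* Each failed test of this machine set $H$ to at most $\kappa_3$ times the price at which the test was stopped. Thus $H\leqslant\max\{1/(4m),\kappa_3\bar\lambda\}$. By Lemma 2.5(iii) and (iv),
$$(1-y)h\leqslant\big(\kappa_3(1-a^+)+\rho+\delta\big)\bar\lambda+\frac1{4m}.$$
By Lemmas 2.5(i) and 2.7, each of $L-L^*$ and $\bar L-L^*$ is at least $\theta(1-a^+)+\gamma-2\rho-2\delta$ whenever its coefficient in $S$ is positive. Since $\kappa_3-\theta=3\gamma/4$,
$$S\geqslant\Big(\frac\gamma4-3\rho-3\delta\Big)\bar\lambda-\frac1{4m}=\Big(\frac\gamma8-3\delta\Big)\bar\lambda-\frac1{4m}.$$
The lemma follows, because $\gamma/8-\beta=\gamma/40\geqslant4\delta$.

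*Case 2: $y^*=0$.* Let $\nu=\bar\lambda$ if $\bar\lambda>\lambda$ and (B) holds, and let $\nu=\lambda$ otherwise. If $\bar\lambda>\nu$, then (A) holds, and so $\bar L-L^*\geqslant\delta$ by (1). Therefore
$$S\geqslant hy-(2\delta+\theta a)\nu+\delta(\bar\lambda-\nu),$$
and it suffices to prove that
$$W:=hy-(2\delta+\theta a)\nu+\beta B\geqslant\delta\nu-e.$$

If $a=-\alpha$, then $\nu=\lambda$, and (3) and (1) give $W\geqslant(\theta\alpha-3\delta)\nu\geqslant\delta\nu$.

Suppose that $a>-\alpha$. Then $h\geqslant\kappa_1\nu-e$, by Lemma 2.5(ii) or by (B). By Lemma 2.5(iii),
$$\kappa_1y\geqslant(\theta+\gamma/4-\rho)a^+-\delta\geqslant(\theta+2\beta)a^+-\delta.$$
We combine these two inequalities with (3) and $\lambda\leqslant\nu$ to get
$$W\geqslant\beta(a^+\nu+\theta\rho D)-(\beta\theta\alpha+4\delta)\nu-e.$$
In view of (1), it remains to show that
$$a^+\nu+\theta\rho D\geqslant2\theta\alpha\nu. \tag{4}$$
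This is clear if $a\geqslant\rho$.

Finally, suppose that $-\alpha<a<\rho$, so that $\nu=\lambda$. Some test of this machine succeeded; let the last one be success number $t$. Then $a^t\geqslant\rho$ and $\kappa_2\lambda^t<h^t$. From then on the allowance never increased, and it never reached $-\alpha$. Hence every later application of rule (a) to this machine took place with allowance at least $\rho$, and so $D\geqslant\lambda-\lambda^t$.

When the allowance fell below $\rho$, the price was at least $h^t/\kappa_1$. Therefore $\lambda^t\leqslant(\kappa_1/\kappa_2)\lambda$, and $D\geqslant\gamma\lambda/4$. Since $\rho\gamma/4=2\alpha$, this proves (4). □

**Proof of Theorem 2.1.** Lemma 2.4 bounds the running time. A schedule that is output has cost at most $C$, so it does not use machine 0. By (2) and Lemma 2.2, its makespan is at most $2-\delta$.

Suppose that a schedule of cost at most $C$ and makespan at most 1 exists. By Lemmas 2.6 and 2.8, the cost of $(x(k),z)$ is at most
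$$C+2E+\beta\sum_iB_i+\sum_ie_i+\frac14-\delta\sum_i\bar\lambda_i\;\leqslant\;C+\frac14+(Q+4)E-\delta\sum_i\bar\lambda_i.$$
By the choice of $\varepsilon$, we have $(Q+4)E\leqslant\delta+\delta\sum_i\bar\lambda_i$. Thus the fractional cost is less than $C+1$. The rounded schedule costs no more, and its cost is an integer, so it is output in Step 5. □

**Remark.** Theorem 2.1 cannot be obtained by rounding an arbitrary solution of the linear program of [19], or even of the stronger configuration linear program. In the latter, each machine chooses a distribution over sets of jobs of total time at most $T$, so that each job is chosen with total probability 1.

The following is a variant of an example of Verschae and Wiese [21]. Take $r\geqslant4$ pairs of machines $i,i'$, and one long job that takes time 1 on each machine $i$. For each pair, add $r$ short jobs that take time $1/r$ on $i$ and time $\frac12$ on $i'$. All other times are infinite. This instance is $\frac14$-separated at $T=1$.

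The linear program is feasible. Machine $i$ takes the long job with probability $1/r$ and all of its short jobs otherwise, and machine $i'$ takes one of its short jobs uniformly at random. However, in any schedule, the pair that receives the long job has a machine of load at least $2-3/r$.

**Corollary 2.9.** *Suppose that $p_{ij}\in\{p_j,\infty\}$, and that at most $\ell$ distinct lengths $p_j$ lie in $(T/2,T]$. The costs and the smaller lengths are arbitrary. If a schedule of cost at most $C$ and makespan at most $T$ exists, then we can find, in polynomial time, one of cost at most $C$ and makespan at most $(2-\delta_\ell)T$, where $\delta_\ell=1/(38400(4\ell+4)^3)$.*

**Proof.** Some open subinterval of $(\frac12,1)$ of length $1/(2\ell+2)$ contains no value $p_j/T$. Let every $\tau_i$ be its midpoint, and apply Theorem 2.1 with $\gamma=1/(4\ell+4)$. □

## 3. Schedules of minimum mean job completion time

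In this section the processing times are arbitrary. Call a schedule *mean-optimal* if it minimizes the mean job completion time over all schedules.

Horn [10] and Bruno, Coffman and Sethi [5] find such a schedule by bipartite matching. There is a node for each job, and a node for each *position* $(i,s)$, $s=1,\dots,n+1$, which stands for the $s$th place from the end on machine $i$. Matching job $j$ to $(i,s)$ has weight $sp_{ij}$. A schedule gives a matching whose weight is its total completion time. Conversely, a matching that covers the jobs gives a schedule whose total completion time is at most its weight.

We shall see that the dual of this matching problem almost determines the load of each machine.

**Theorem 3.1.** *Given $C$ and $T$, we can find, in polynomial time, a mean-optimal schedule of cost at most $C$ and makespan at most $\frac32T$, if there is a mean-optimal schedule of cost at most $C$ and makespan at most $T$.*

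**Proof.** Compute an optimal dual solution, which consists of numbers $u_j$ and $\pi_{is}\geqslant0$ with $u_j-\pi_{is}\leqslant sp_{ij}$. Call an edge *tight* if equality holds. A matching that covers the jobs is optimal if and only if it uses only tight edges and covers every position with $\pi_{is}>0$.

Fix a machine $i$, and omit it from the notation. No schedule uses position $n+1$, so $\pi_{n+1}=0$. Let $d_s=\pi_s-\pi_{s+1}$ for $s\leqslant n$, and let $d_{n+1}=0$. If the edge from job $j$ to position $s$ is tight, the dual constraints for $j$ and the two neighboring positions give
$$p_j\geqslant d_s,\qquad\text{and}\qquad p_j\leqslant d_{s-1}\ \text{ if }s\geqslant2. \tag{5}$$

Suppose that some mean-optimal schedule puts $r$ jobs on this machine. Then $d_1\geqslant\dots\geqslant d_r$ by (5), and $\pi_s=0$ for $s>r$. Hence the whole sequence $(d_s)$ is nonnegative and nonincreasing. With $\Delta_s=d_{s-1}-d_s\geqslant0$, we have
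$$\pi_1=\sum_{s=1}^{n+1}d_s=\sum_{s=2}^{n+1}(s-1)\Delta_s.$$

In an optimal matching, each position $s$ contributes at least $d_s$ to the load. For an occupied position this is (5), and for an empty one we have $\pi_s=0$ and so $d_s=0$. Let $w=T-\pi_1$. If the load is at most $T$, it follows that $w\geqslant0$, and that a job $j$ in position $s$ has $p_j\leqslant d_s+w$.

On every machine, delete the edges that are not tight and those with $p_j>d_s+w$. In the remaining graph, find a matching of least cost, with respect to the $c_{ij}$, that covers all jobs and all positions with $\pi_{is}>0$. The schedule assumed in the theorem shows that there is one of cost at most $C$. The matching is optimal, so it gives a mean-optimal schedule.

In this schedule, position 1 contributes at most $d_1+w$ to the load, and position $s\geqslant2$ contributes at most $d_s+\min\{w,\Delta_s\}$. The load is therefore at most
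$$\pi_1+w+\sum_{s\geqslant2}\min\{w,\Delta_s\}\leqslant T+\frac{w+\Delta_2}{2}+\sum_{s\geqslant3}\frac{(s-1)\Delta_s}{2}=T+\frac{w+\pi_1}{2}=\frac32T.\qquad\square$$

After scaling the processing times to integers, a bisection search on $T$ with zero costs gives a $\frac32$-approximation algorithm for the least makespan of a mean-optimal schedule. The reduction of Lenstra, Shmoys and Tardos [14] shows that this is best possible. We need only check that its schedules of makespan 2 are mean-optimal.

**Theorem 3.2.** *Unless* P = NP, *no polynomial-time algorithm approximates the least makespan of a mean-optimal schedule within a factor less than $\frac32$.*

**Proof.** Take an instance of 3-dimensional matching with sets $X,Y,Z$ of size $r$ and with $m$ triples, in which each $x\in X$ lies in $t_x\geqslant1$ triples. Create a machine for each triple. For each element of $Y\cup Z$, create a job that takes time 1 on the triples containing it. For each $x\in X$, create $t_x-1$ jobs that take time 2 on the triples containing $x$. All other times are 3.

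In a schedule of makespan 2, the jobs of length 2 leave exactly one machine free for each $x$. These $r$ machines must take all $2r$ unit jobs. Hence such a schedule exists if and only if there is a 3-dimensional matching.

There are $m+r$ jobs, and every schedule has total load at least $2m$. On a machine with $v$ jobs and load $L$, the completion times sum to at least $L+v-1$. Thus every schedule has total completion time at least $2m+r$, and a schedule of makespan 2 attains this bound. The least makespan of a mean-optimal schedule is therefore 2 if there is a 3-dimensional matching, and at least 3 otherwise. □

## 4. A weighted sum of cost and makespan

Finally, consider minimizing the cost plus $\mu$ times the makespan, where $\mu>0$, the costs are nonnegative and the processing times are fixed. Since $T$ is no longer given, we need a class of instances that is separated at every $T$.

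**Theorem 4.1.** *If $p_{ij}\in\{p_j,\infty\}$ and there are at most $\ell$ distinct lengths $p_j$, then there is a polynomial-time $(2-\delta_\ell/2)$-approximation algorithm for this objective.*

**Proof.** Let an optimal schedule have cost $C^*$ and makespan $T^*$. Then $p_{\max}\leqslant T^*\leqslant np_{\max}$, where $p_{\max}$ is the largest length. Try each value $T=p_{\max}(1+\delta_\ell/4)^s$, $s=0,1,\dots$, up to the first that is at least $np_{\max}$.

For each $T$, scale the costs to integers and perform a bisection search on $C$ with the algorithm of Corollary 2.9. The search keeps a lower value at which the algorithm finds no schedule, and an upper value at which it finds one. If some schedule has makespan at most $T$, the search ends with a schedule that costs no more than any such schedule and has makespan at most $(2-\delta_\ell)T$. Output the best schedule found over all $T$.

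One of the values tried satisfies $T^*\leqslant T\leqslant(1+\delta_\ell/4)T^*$. For this value, the objective is at most
$$C^*+\mu(2-\delta_\ell)(1+\delta_\ell/4)T^*\leqslant(2-\delta_\ell/2)(C^*+\mu T^*).\qquad\square$$

We have not tried to optimize the constant in Theorem 2.1. The main question that remains is whether the gap is needed at all. Is there an absolute constant $\delta>0$ such that, for identical machines with arbitrary lengths and costs, cost $C$ and makespan $(2-\delta)T$ can be achieved in polynomial time?

## References

[1] C. Annamalai, "Lazy local search meets machine scheduling," *SIAM Journal on Computing* 48 (2019) 1503–1543.

[2] Y. Azar, D. Panigrahi and O. Vardi, "Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan," arXiv:2612.30711 (2026).

[3] É. Bamas, A. Lindermayr, N. Megow, L. Rohwedder and J. Schlöter, "Santa Claus meets makespan and matroids: algorithms and reductions," in: *Proceedings of the 35th ACM-SIAM Symposium on Discrete Algorithms* (2024).

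[4] D.P. Bertsekas, "The auction algorithm: a distributed relaxation method for the assignment problem," *Annals of Operations Research* 14 (1988) 105–123.

[5] J.L. Bruno, E.G. Coffman Jr. and R. Sethi, "Scheduling independent tasks to reduce mean finishing time," *Communications of the ACM* 17 (1974) 382–387.

[6] D. Chakrabarty, S. Khanna and S. Li, "On (1, ε)-restricted assignment makespan minimization," in: *Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms* (2015).

[7] E.G. Coffman Jr. and R. Sethi, "Algorithms minimizing mean flow time: schedule-length properties," *Acta Informatica* 6 (1976) 1–14.

[8] T. Ebenlendr, M. Krčál and J. Sgall, "Graph balancing: a special case of scheduling unrelated parallel machines," *Algorithmica* 68 (2014) 62–80.

[9] M. Gairing, B. Monien and A. Woclaw, "A faster combinatorial approximation algorithm for scheduling unrelated parallel machines," *Theoretical Computer Science* 380 (2007) 87–99.

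[10] W.A. Horn, "Minimizing average flow time with parallel machines," *Operations Research* 21 (1973) 846–847.

[11] K. Jansen and L. Rohwedder, "A quasi-polynomial approximation for the restricted assignment problem," *SIAM Journal on Computing* 49 (2020) 1083–1108.

[12] A.S. Kelso Jr. and V.P. Crawford, "Job matching, coalition formation, and gross substitutes," *Econometrica* 50 (1982) 1483–1504.

[13] H.W. Kuhn, "The Hungarian method for the assignment problem," *Naval Research Logistics Quarterly* 2 (1955) 83–97.

[14] J.K. Lenstra, D.B. Shmoys and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Mathematical Programming* 46 (1990) 259–271.

[15] W. Li, "Approximation algorithms for identical parallel machine scheduling with assignment costs," arXiv:2610.33666 (2026).

[16] P.S. Ravi and L. Tunçel, "Approximation ratio of LD algorithm for multi-processor scheduling and the Coffman–Sethi conjecture," arXiv:1505.01005 (2015).

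[17] L. Rohwedder, A. Rouhani and L. Wennmann, "Cost preserving dependent rounding for allocation problems," in: *Proceedings of the 52nd International Colloquium on Automata, Languages, and Programming* (2025) pp. 122:1–122:20.

[18] R. Schwartz and R. Yeheskel, "Graph balancing with orientation costs," in: *Proceedings of the 27th European Symposium on Algorithms* (2019).

[19] D.B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Mathematical Programming* 62 (1993) 461–474.

[20] O. Svensson, "Santa Claus schedules jobs on unrelated machines," *SIAM Journal on Computing* 41 (2012) 1318–1341.

[21] J. Verschae and A. Wiese, "On the configuration-LP for scheduling on unrelated machines," *Journal of Scheduling* 17 (2014) 371–383.
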